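\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{nosep}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\sE}{\mathsf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\md}{\mathrm d}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Sharp replication thresholds in adaptive importance sampling for Markov chain expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive importance sampling for Markov chain expectations is known to converge exponentially when the number $R$ of replications per starting point exceeds an unspecified threshold. This paper determines how large $R$ must be. For a finite chain in which every state is estimated separately and the estimates are truncated from below at a subsolution, $R\ge\rho/(1-\rho)$ suffices from every initial estimate. Here $\rho$ is the spectral radius of the discounted transition matrix on the non-terminal states. The condition does not involve the number of states, and it is best possible for every $\rho$. For general state spaces and Lipschitz fitting procedures, the setting of Meester's theorem, an explicit threshold and rate are given. This threshold is exponential in the mean path length under the zero-variance measure, which is shown to be unavoidable. Finally, in the same generality, a randomly relaxed update converges exponentially for every $R\ge1$.
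\end{abstract}

\section{Introduction}

Adaptive importance sampling uses the current estimate of an expectation $\mu$ to approximate the zero-variance measure, and simulates under that approximation to get the next estimate. Booth~\cite{Booth} observed in particle transport problems that the error may then decrease exponentially. Proofs were given by Kollman et al.~\cite{KBCP} for finite chains and by Baggerly et al.~\cite{BCP} for general state spaces. Desai~\cite{Desai} and Desai and Glynn~\cite{DG} considered an eigenvalue problem, and Kong and Spanier~\cite{KS} treated radiative transport. Meester~\cite{Meester} extended the result to most of the discrete-time problems that, by Awad et al.~\cite{AGR}, have a Markov zero-variance measure.

Theorem~1 of~\cite{Meester} states that there are $R_0$ and $\theta>1$ such that the iterates satisfy $\theta^n\|\mu^{(n)}-\mu\|\to0$ almost surely, provided that $R\ge R_0$ paths per starting point are simulated in each iteration. Its proof needs a large $R$ twice: to make the error contract near $\mu$, and to bring the iterates near $\mu$ by a uniform law of large numbers. The second use rests on compactness and gives no value for $R_0$. So the theorem does not say whether the algorithm converges for any given $R$, and no sharp condition on $R$ seems to have been published.

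The aim here is to supply such conditions. There are three results.

First, for a finite chain with a separate, suitably truncated estimate for each state, exponential convergence holds as soon as
\[
R\ge \frac{\rho}{1-\rho},
\]
and $\theta$ can be taken larger than $\sqrt{R(1-\rho)/\rho}$. Here $\rho$ is the spectral radius of the discounted transition matrix on the non-terminal states. For instance, one replication is enough when $\rho\le1/2$, however many states there are. For every $R$ and $\rho$ that violate the inequality, there is a chain with spectral radius at most $\rho$ for which exponential convergence has probability zero.

Second, under the assumptions of~\cite{Meester}, it suffices that $R>r$ and $R\ge2\exp(8\kappa H)$, and then every $\theta<\sqrt{R/r}$ is allowed. The number $r$ is defined through the spectral radius of a matrix of variances, $H$ is at most the longest mean path length under the zero-variance measure, and $\kappa$ measures the sensitivity of the fit. An example shows that the exponential dependence on $H$ cannot be removed.

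Third, under the same assumptions, no lower bound on $R$ is needed if the new averages are mixed with the old ones using random weights.

The paper is organized as follows. Section~\ref{setup} gives the setting. Section~\ref{measures} describes the estimators and derives a first order expansion and an entropy bound; it starts from the likelihood ratio identity in~\cite[Lemma~4]{Meester}. Section~\ref{algorithm} states the algorithm. Section~\ref{main} contains the convergence theorem and its proof. The division of that proof into a local supermartingale argument and a recurrence argument is taken from~\cite{KBCP,BCP,Desai,Meester}, and the local part resembles the analysis of sequential control variates~\cite{GM}. The main new step is that recurrence is deduced from the \emph{support} of the estimator, with no law of large numbers. In the finite case, the smallest possible outcomes of the simulation form a subsolution of the equation for $\mu$, and repeating those outcomes does at least as well as value iteration. In the general case, gaps in the support are bounded by an entropy. That the exponential of an entropy governs sample sizes in importance sampling is known from Chatterjee and Diaconis~\cite{CD}. Section~\ref{lower} proves the lower bounds, and Section~\ref{discussion} discusses the scope of the results.

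\section{Expected discounted rewards}\label{setup}

Let $X$ be a Markov chain with kernel $P$ on a Polish space $S$. Let $\tau$ be the entrance time of a measurable set $K$, and put $A=K^c$. For a reward $s(x,y)\ge0$ and a discount factor $\beta(x,y)>0$, the function to be computed is
\[
\mu(x)=\E_x\Big[\sum_{n=1}^{\tau}s(X_{n-1},X_n)\prod_{i=1}^n\beta(X_{i-1},X_i)\Big],\qquad x\in A .
\]
Functions on $A$ are extended by zero to $K$. The supremum norm and the operator norm it induces are written $\|\cdot\|$, and the Euclidean norm $|\cdot|$. The next two assumptions are Assumptions~1 and~2 of~\cite{Meester}.

\begin{ass}\label{A1}
The functions $s$, $\beta$ and $1/\beta$ are bounded on $A\times S$, and $\mu$ is bounded.
\end{ass}

\begin{ass}\label{A2}
For some integer $m$, $\gamma=\inf_{x\in A}\E_x[s(X_{\tau-1},X_\tau);\tau\le m]$ is positive.
\end{ass}

Write $P_\beta(x,\md y)=\beta(x,y)P(x,\md y)$ and
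\[
\Gamma u(x)=\int_S[s(x,y)+u(y)]\,P_\beta(x,\md y),\qquad x\in A .
\]
The operator $\Gamma$ is monotone, $\Gamma^n0\uparrow\mu$, and $\Gamma\mu=\mu$. The assumptions give
\begin{equation}\label{mupos}
\mu\ge\Gamma^m0\ge\min(1,\inf\beta)^m\gamma>0\quad\text{on }A .
\end{equation}
A function $u\ge0$ with $u\le\Gamma u$ is a \emph{subsolution}. By monotonicity, the maximum of two subsolutions is a subsolution.

\section{Importance sampling measures and estimators}\label{measures}

Call a measurable function $\nu$ \emph{admissible} if it is bounded away from zero and infinity on $A$. It determines a kernel and a filtered estimator,
\begin{align}
Q_\nu(x,\md y)&=\frac{s(x,y)+\nu(y)}{\Gamma\nu(x)}P_\beta(x,\md y),\qquad x\in A,\label{Qnu}\\
Y_\nu&=\sum_{n=1}^\tau s(X_{n-1},X_n)\prod_{i=1}^n\frac{\Gamma\nu(X_{i-1})}{s(X_{i-1},X_i)+\nu(X_i)} .\label{Ynu}
\end{align}
Let $\Q_{\nu,x}$ and $\E_{\nu,x}$ refer to the chain with kernel $Q_\nu$, started at $x$ and stopped at $\tau$, and let $(\cF_n)$ be its filtration.

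For some $c\in(0,1]$ depending on $\nu$, the density of $Q_\nu(x,\cdot)$ with respect to $P(x,\cdot)$ is at least $c$ on $A$ and at least $c\,s(x,\cdot)$ on $K$. Hence $\Q_{\nu,x}(\tau\le m)\ge c^m\gamma$. So $\tau$ has a geometrically decaying tail under $\Q_{\nu,x}$, uniformly in $x$, as in~\cite[Lemma~3]{Meester}.

\paragraph{Comparison with the zero-variance measure.}
Let $e=\nu/\mu-1$ on $A$ be the relative error. Put $w(x,y)=\mu(y)/(s(x,y)+\mu(y))$ for $y\in A$ and $w(x,y)=0$ for $y\in K$. Define a substochastic kernel on $A$ by
\[
T(x,\md y)=w(x,y)Q_\mu(x,\md y)=\frac{\mu(y)}{\mu(x)}P_\beta(x,\md y).
\]
For $n\le\tau$ let
\[
\xi_n=w(X_{n-1},X_n)e(X_n),\qquad W_n=\prod_{i=1}^nw(X_{i-1},X_i),\qquad
\Lambda_n=\prod_{i=1}^n\frac{1+Te(X_{i-1})}{1+\xi_i}.
\]
The weights $W_n$ decrease from $W_0=1$ to $W_\tau=0$; set $W_n=0$ for $n>\tau$. Under $\Q_{\mu,x}$ the conditional mean of $\xi_n$ given $\cF_{n-1}$ is $Te(X_{n-1})$, and $\E_{\mu,x}[W_nu(X_n)]=T^nu(x)$ for bounded $u$. The \emph{horizon} is
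\[
H=\sup_{x\in A}\sum_{n\ge1}\E_{\mu,x}W_n\le\sup_{x\in A}\E_{\mu,x}\tau-1<\infty .
\]

Since $s+\nu=(s+\mu)(1+we)$ and $\Gamma\nu=\mu(1+Te)$, the measures $\Q_{\mu,x}$ and $\Q_{\nu,x}$ are equivalent, and $\Lambda_{n\wedge\tau}$ is the density of the former with respect to the latter on $\cF_n$. The same identities turn \eqref{Ynu} into
\begin{equation}\label{Z}
Z:=\frac{Y_\nu}{\mu(x)}=\sum_{n=1}^\tau(W_{n-1}-W_n)\Lambda_n .
\end{equation}
Thus $Z$ is a convex combination of likelihood ratios. It equals one if $\nu=\mu$. Changing the measure term by term shows that $\E_{\nu,x}Z=1$.

\subsection{Expansion and bounds}

For a bounded function $e$ define
\[
\cL e=\sum_{n=1}^\tau W_{n-1}\,[Te(X_{n-1})-\xi_n].
\]
This is linear in $e$, and $|\cL e|\le2\tau\|e\|$. Under $\Q_{\mu,x}$ its terms are martingale differences. So it has mean zero, and
\begin{equation}\label{varL}
\E_{\mu,x}(\cL e)^2=\sum_{n\ge1}\E_{\mu,x}\big[W_{n-1}^2\Var(\xi_n\mid\cF_{n-1})\big]\le H\|e\|^2,
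\end{equation}
because $W_{n-1}^2\xi_n^2\le W_n\|e\|^2$.

\begin{lemma}\label{expansion}
If $\eta=\|e\|\le1/2$, then
\begin{equation}\label{pathwise}
|Z-1-\cL e|\le7\eta^2\tau^2\exp(3\eta\tau).
\end{equation}
As $\eta\to0$, uniformly in $x$, the total variation distance between $\Q_{\nu,x}$ and $\Q_{\mu,x}$ is $O(\eta)$, and
\begin{equation}\label{varZ}
\E_{\nu,x}(Z-1)^2=\E_{\mu,x}(\cL e)^2+O(\eta^3).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Sigma_n=\sum_{i\le n}[Te(X_{i-1})-\xi_i]$. Summation by parts gives $\cL e=\sum_{n\le\tau}(W_{n-1}-W_n)\Sigma_n$. Since $|\log(1+t)-t|\le t^2$ for $|t|\le1/2$, one has $|\log\Lambda_n-\Sigma_n|\le2n\eta^2$ and $|\log\Lambda_n|\le3n\eta$. Therefore
\[
|\Lambda_n-1-\Sigma_n|\le\tfrac12(3n\eta)^2\exp(3n\eta)+2n\eta^2,
\]
and \eqref{pathwise} follows from \eqref{Z}.

The total variation distance is at most $\E_{\mu,x}|\Lambda_\tau^{-1}-1|$, and $|\Lambda_\tau^{-1}-1|\le3\eta\tau\exp(3\eta\tau)$. The bounds above also show that $|(Z-1)^2\Lambda_\tau^{-1}-(\cL e)^2|$ is at most a constant times $\eta^3\tau^4\exp(9\eta\tau)$. Take expectations under $\Q_{\mu,x}$ and use the geometric tail of $\tau$.
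\end{proof}

The next lemma is Lemma~6 of~\cite{Meester}; a short proof is included.

\begin{lemma}\label{continuity}
The law of $Z$ under $\Q_{\nu,x}$ is a weakly continuous function of the admissible function $\nu$.
\end{lemma}

\begin{proof}
For bounded continuous $\phi$ one has $\E_{\nu,x}\phi(Z)=\E_{\mu,x}[\phi(Z)\Lambda_\tau^{-1}]$. If $\|\nu_k-\nu\|\to0$, the corresponding values of $Z$ and of the probability densities $\Lambda_\tau^{-1}$ converge on every finite path. Scheff\'e's lemma and bounded convergence finish the proof.
\end{proof}

Define the nonnegative convex functions $\psi(z)=z\log z-z+1$ and $\varphi(t)=t-\log(1+t)$.

\begin{lemma}\label{entropy}
For every admissible $\nu$ and every $x\in A$, $\E_{\nu,x}\psi(Z)\le H\|\varphi\circ e\|$.
\end{lemma}

\begin{proof}
Apply Jensen's inequality for $z\log z$ to \eqref{Z}, change the measure term by term, and sum by parts:
\begin{align*}
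\E_{\nu,x}\psi(Z)=\E_{\nu,x}[Z\log Z]&\le\E_{\mu,x}\sum_{n=1}^\tau(W_{n-1}-W_n)\log\Lambda_n\\
&=\E_{\mu,x}\sum_{n=1}^\tau W_{n-1}\big[\log(1+Te(X_{n-1}))-\log(1+\xi_n)\big].
\end{align*}
The interchanges are justified because $|\log\Lambda_n|=O(n)$. Now $\log(1+Te(X_{n-1}))$ is at most $Te(X_{n-1})$, the conditional mean of $\xi_n$. So the last line is at most $\E_{\mu,x}\sum_nW_{n-1}\varphi(\xi_n)$. Convexity and $\varphi(0)=0$ give $W_{n-1}\varphi(\xi_n)\le W_n\varphi(e(X_n))$, which proves the claim.
\end{proof}

\section{The adaptive algorithm}\label{algorithm}

Fix starting points $x_1,\dots,x_d\in A$ and a \emph{fit} $F$, which maps a vector $\mathbf y\in\R_+^d$ of estimates at these points to a bounded measurable function on $A$. The following is Assumption~4 of~\cite{Meester}, where $F(\mathbf y)$ is written $\mu(\cdot\,;\alpha(\mathbf y))$. The remaining assumption of that paper, positivity of $\nu$, is part of admissibility.

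\begin{ass}\label{A3}
The map $F$ is Lipschitz for the supremum norm, $F(\mu(x_1),\dots,\mu(x_d))=\mu$, and $\inf_{\mathbf y}\inf_{x\in A}F(\mathbf y)(x)>0$.
\end{ass}

The \emph{standard algorithm} of~\cite{KBCP,BCP,Meester} starts from an admissible $\mu^{(0)}$ and repeats the following steps for $n=0,1,\dots$
\begin{enumerate}[label=\bf\arabic*.]
\item For each $i$, independently, let $\bar Y_i$ be the average of $R$ independent copies of $Y_{\mu^{(n)}}$ under $\Q_{\mu^{(n)},x_i}$.
\item Put $y_i^{(n+1)}=\bar Y_i$ for each $i$.
\item Put $\mu^{(n+1)}=F(\mathbf y^{(n+1)})$.
\end{enumerate}
The \emph{relaxed algorithm} with parameter $k\ge1$ replaces step 2, for $n\ge1$, by
\begin{equation}\label{relax}
y_i^{(n+1)}=(1-a_i)\,y_i^{(n)}+a_i\bar Y_i .
\end{equation}
The weights $a_i$ are drawn anew in each iteration, independently of everything else, from the density $k(1-a)^{k-1}$ on $[0,1]$. The standard algorithm is \eqref{relax} with $a_i=1$.

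\paragraph{The tabular case.}
This is the case in which $A=\{x_1,\dots,x_d\}$ and $F(\mathbf y)=\max(\mathbf y,f)$, for a subsolution $f$ with $0<f<\mu$ on $A$. Assumption~\ref{A3} then holds. Such an $f$ always exists: by \eqref{mupos} one can take $f=\frac12\Gamma^m0$. If $\beta=1$ and all terminal rewards are at least $\delta>0$, any constant in $(0,\delta)$ will do.

In the tabular case $\rho$ denotes the spectral radius of $(P_\beta(x,\{y\}))_{x,y\in A}$. This matrix is similar to $T$, and $H<\infty$ implies $\rho<1$.

\paragraph{Constants of the fit.}
Parametrize $\mathbf y$ by its relative errors $v(i)=y_i/\mu(x_i)-1$, so that $v\in\sE=[-1,\infty)^d$. Write $e_v=F(\mathbf y)/\mu-1$. There is a constant $c_F$ with $\|e_v\|\le c_F|v|$. Put
\[
\kappa=\sup_{0<\|v\|\le1}\frac{\|\varphi\circ e_v\|}{\|v\|^2}.
\]
This is finite, because $\varphi(t)\le t^2/(1+t)$ and $1+e_v$ is bounded away from zero.

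Consider positive semidefinite $d\times d$ matrices $C_1,\dots,C_d$ such that
\begin{equation}\label{Ci}
\E_{\mu,x_i}(\cL e_v)^2\le v^{\mathsf T}C_iv+o(|v|^2)\qquad(v\to0),
\end{equation}
and form the nonnegative matrix $V_{ij}=(C_i)_{jj}$. Let $r$ be the infimum of the spectral radius of $V$ over all such choices. By \eqref{varL}, $C_i=c_F^2H\,I$ is one choice, so
\[
r\le d\,c_F^2H .
\]
If the fit is differentiable at the true point, with $e_v=\sum_jv(j)\phi_j+o(|v|)$, then $r$ is the spectral radius of the matrix with entries $\E_{\mu,x_i}(\cL\phi_j)^2$.

\section{The convergence theorem}\label{main}

The property of interest is
\begin{equation}\label{conv}
\theta^n\|\mu^{(n)}-\mu\|\to0\quad\text{a.s.}
\end{equation}
Below, $\sqrt{R/r}=\infty$ if $r=0$.

\begin{theorem}\label{mainthm}
Let Assumptions \ref{A1}--\ref{A3} hold and let $\mu^{(0)}$ be any admissible function.
\begin{enumerate}[label=\bf\alph*]
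\item If $R>r$ and $R\ge2\exp(8\kappa H)$, the standard algorithm satisfies \eqref{conv} for all $1<\theta<\sqrt{R/r}$.
\item In the tabular case the same conclusion holds for every $R>r$, and either $r<\rho/(1-\rho)$ or $r=\rho=0$. In particular, the standard algorithm converges exponentially whenever $R\ge\rho/(1-\rho)$. If $\rho>0$, it then does so with some $\theta>\sqrt{R(1-\rho)/\rho}$.
\item For every $R\ge1$ and $k\ge\max(1,2r/R)$, the relaxed algorithm satisfies \eqref{conv} with $\theta=\sqrt{(k+2)/(k+1)}$.
\end{enumerate}
\end{theorem}

Let $v_n\in\sE$ be the vector of relative errors of $\mathbf y^{(n)}$. For either algorithm this is a Markov chain. The following subsections give a convergence criterion for such chains, verify its local condition, and verify its global condition. The theorem is then assembled from these pieces.

\subsection{A convergence criterion for Feller chains}

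\begin{theorem}\label{MC}
Let $(v_n)$ be a Markov chain on a closed set $\sE\subset\R^d$ containing $0$. Suppose that:
\begin{enumerate}[label=\bf\Alph*]
\item The transition kernel is weakly continuous.
\item $\sup_n\E_v|v_n|<\infty$ for every $v\in\sE$.
\item There are a positive definite quadratic form $g$, $c\in(0,1)$ and $b>0$ such that $\E_vg(v_1)\le c\,g(v)$ whenever $g(v)<b$.
\item For every $v\in\sE$ and every neighborhood $\cU$ of $0$, $\PP_v(v_n\in\cU)>0$ for some $n$.
\end{enumerate}
Then $\sup_nc^{-n}g(v_n)<\infty$ a.s., from every starting point.
\end{theorem}

\begin{proof}
Let $\mathcal C$ be the event in the conclusion and $h(v)=\PP_v(\mathcal C)$. Let $\sigma$ be the first time at which $g(v_n)\ge b$. By \textbf{C}, $c^{-(n\wedge\sigma)}g(v_{n\wedge\sigma})$ is a nonnegative supermartingale. It is therefore a.s.\ bounded, and $\PP_v(\sigma<\infty)\le g(v)/b$. So $h\ge1/2$ on the open set $\cU=\{g<b/2\}$.

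The event $\mathcal C$ is shift invariant, whence $h(v)\ge\frac12\sup_n\PP_v(v_n\in\cU)$. The right side is lower semicontinuous by \textbf{A} and positive by \textbf{D}. Thus $h$ is bounded away from zero on bounded subsets of $\sE$. By \textbf{B} and Fatou's lemma, $\liminf|v_n|<\infty$ a.s., so $\limsup h(v_n)>0$ a.s. By L\'evy's zero-one law, $h(v_n)$ converges a.s.\ to the indicator of $\mathcal C$. Hence $\mathcal C$ has probability one.
\end{proof}

Write $v\leadsto v'$ if $v'$ lies in the support of the transition law from $v$. Under \textbf{A}, condition \textbf{D} follows if
\begin{equation}\label{route}
\text{every $v^0\in\sE$ starts a sequence $v^0\leadsto v^1\leadsto\cdots$ with $v^n\to0$.}
\end{equation}
Indeed, let $\cU$ be open and $v^n\in\cU$. The sets $\{v:\PP_v(v_j\in\cU)>0\}$ are open, and by induction on $j\le n$ they contain $v^{n-j}$.

\subsection{Mean square contraction near $\mu$}

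Let $a$ denote a generic weight in \eqref{relax}, with $a=1$ for the standard algorithm.

\begin{lemma}\label{contraction}
If $\E(1-a)^2+\E[a^2]\,r/R<c<1$, then condition \textbf{C} holds with this $c$.
\end{lemma}

\begin{proof}
Take $r'>r$, and matrices as in \eqref{Ci} for which $V$ has spectral radius less than $r'$. The row vector $\pi=\sum_{n\ge0}\one^{\mathsf T}(V/r')^n$ is positive and satisfies $\pi V\le r'\pi$. Take $t>R\Var(a)/\E[a^2]$ and define
\[
g(v)=\sum_i\pi_i\big[v^{\mathsf T}C_iv+t\,v(i)^2\big].
\]
This form is positive definite, and its $j$th diagonal coefficient is at most $(r'+t)\pi_j$.

Starting from $v$, the vector $v_1$ has mean $(1-\E a)v$ and independent coordinates. By \eqref{varZ} and \eqref{Ci},
\[
\Var v_1(i)\le\Var(a)\,v(i)^2+\frac{\E[a^2]}R\,v^{\mathsf T}C_iv+o(|v|^2).
\]
By the choice of $t$, this gives $\sum_i\pi_i\Var v_1(i)\le\E[a^2]g(v)/R$ for small $v$. Since the covariance matrix of $v_1$ is diagonal,
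\[
\E_vg(v_1)\le\Big[(1-\E a)^2+(r'+t)\frac{\E[a^2]}R\Big]g(v)
\]
for such $v$. As $r'$ and $t$ decrease to their lower limits, the bracket tends to $\E(1-a)^2+\E[a^2]r/R$.
\end{proof}

\begin{lemma}\label{rrho}
In the tabular case either $r<\rho/(1-\rho)$ or $r=\rho=0$.
\end{lemma}

\begin{proof}
Since $f<\mu$, one has $e_v=v$ near zero. So one can take $V_{xz}=\E_{\mu,x}(\cL\one_{\{z\}})^2$. If $T=0$, then $V=0$. Otherwise let $t$ be the smallest positive entry of $T$.

For $e=\one_{\{z\}}$, the variable $\xi_n$ lies in $[0,1]$ and has conditional mean $T(X_{n-1},z)$. Its conditional variance is therefore at most
\[
T(X_{n-1},z)\big(1-T(X_{n-1},z)\big)\le(1-t)T(X_{n-1},z).
\]
Insert this and $W_{n-1}^2\le W_{n-1}$ in \eqref{varL} to get $V\le(1-t)\sum_{n\ge1}T^n$ entrywise. The sum has spectral radius $\rho/(1-\rho)$, and the spectral radius is monotone on nonnegative matrices. So $r\le(1-t)\rho/(1-\rho)$.
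\end{proof}

\subsection{Reaching the zero-variance point}

Three simple facts are used. The support of the vector of averages is the product of the supports of its coordinates. The support of an average contains that of a single replication. And since $Z$ has mean one, its support has a point in $[0,1]$ and a point in $[1,\infty)$.

\begin{lemma}\label{reachtab}
In the tabular case the standard algorithm satisfies \eqref{route} for every $R\ge1$.
\end{lemma}

\begin{proof}
For admissible $\nu$, let $u_\nu(x)$ be the smallest point in the support of $Y_\nu$ under $\Q_{\nu,x}$. Then $0\le u_\nu\le\mu$. By \eqref{Ynu}, given $X_0=x$ and $X_1=y$,
\begin{equation}\label{recursion}
Y_\nu=\Gamma\nu(x)\,\frac{s(x,y)+Y_\nu'}{s(x,y)+\nu(y)},
\end{equation}
where $Y_\nu'$ is the estimator along the rest of the path, and $Y'_\nu=0$ if $y\in K$. This has two consequences.

(i) \emph{The function $u_\nu$ is a subsolution, whatever $\nu$ is.} By \eqref{recursion} and the Markov property,
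\[
u_\nu(x)\le\Gamma\nu(x)\,\frac{s(x,y)+u_\nu(y)}{s(x,y)+\nu(y)}
\]
for $Q_\nu(x,\cdot)$-almost every $y$. Integration against \eqref{Qnu} gives $u_\nu(x)\le\Gamma u_\nu(x)$.

(ii) \emph{If $\nu$ is a subsolution, then $u_\nu\ge\Gamma\nu$.} If $Y_\nu'\ge\nu(y)$, then \eqref{recursion} gives $Y_\nu\ge\Gamma\nu(x)\ge\nu(x)$. The premise holds for $y\in K$, so the claim follows by induction backwards along the path.

Let $\nu_0$ be the fitted function at the given starting point. Define $u_{n+1}=u_{\nu_n}$ and $\nu_{n+1}=\max(u_{n+1},f)$. The vector $u_{n+1}$ is in the support of the averages simulated under $\nu_n$. For $n\ge1$, $\nu_n$ is a subsolution by (i), so (ii) gives $u_{n+1}\ge\Gamma\nu_n\ge\Gamma u_n$. Therefore $\Gamma^n0\le u_{n+1}\le\mu$, and $u_n\to\mu$.
\end{proof}

\begin{lemma}\label{reachgen}
For a general fit, the standard algorithm satisfies \eqref{route} if $R\ge2\exp(8\kappa H)$.
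\end{lemma}

\begin{proof}
Choosing support points of $Z$ in $[0,1]$ shows that every $v^0$ leads to some $v^1$ with $\|v^1\|\le1$. It remains to show that if $\|v\|\le t$ with $0<t\le1$, then $v\leadsto v'$ for some $v'$ with $\|v'\|\le t/2$.

Fix a starting point $x_i$. By Lemma~\ref{entropy}, $\E\psi(Z)\le\kappa Ht^2$. If the support of $Z$ has a point within $t/2$ of one, use that point. Otherwise let $z_-<1<z_+$ be the nearest support points on the two sides. In this case
\[
\E(Z-1)^+=\E(1-Z)^+=\tfrac12\E|Z-1|\ge t/4 .
\]
One has $\psi(z)\ge\frac12(z-1)\log z$ for $z\ge1$ and $\psi(z)\ge\frac12(1-z)^2$ for $z\le1$. So both $\log z_+$ and $1-z_-$ are at most $8\kappa Ht$. By convexity of the exponential,
\[
z_+-z_-\le2\big(\exp(8\kappa Ht)-1\big)\le2t\exp(8\kappa H)\le Rt .
\]
The support of the average of $R$ copies of $Z$ contains $z_-+j(z_+-z_-)/R$ for $0\le j\le R$. Consecutive points are at most $t$ apart, so one of them is within $t/2$ of one.
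\end{proof}

\subsection{Proof of Theorem~\ref{mainthm}}

Apply Theorem~\ref{MC} to $(v_n)_{n\ge1}$, conditionally on $v_1$. Condition \textbf{A} follows from Lemma~\ref{continuity} and the continuity of $F$. Condition \textbf{B} holds because $y_i^{(n)}\ge0$ and
\[
\E y_i^{(n+1)}=(1-\E a)\,\E y_i^{(n)}+(\E a)\,\mu(x_i).
\]
Since $\|\mu^{(n)}-\mu\|\le\|\mu\|c_F|v_n|$, conditions \textbf{C} and \textbf{D} will give \eqref{conv} for all $1<\theta<c^{-1/2}$.

For the standard algorithm, Lemma~\ref{contraction} gives \textbf{C} for every $c\in(r/R,1)$. Part \textbf{a} now follows from Lemma~\ref{reachgen}, and part \textbf{b} from Lemmas~\ref{rrho} and~\ref{reachtab}.

For the relaxed algorithm with $k\ge2r/R$,
\[
\E(1-a)^2+\E[a^2]\frac rR=\frac k{k+2}+\frac{2r/R}{(k+1)(k+2)}<\frac{k+1}{k+2}.
\]
So \textbf{C} holds with some $c<(k+1)/(k+2)$. For each $i$, the support of $\bar Y_i$ has a point $z_i$ such that $\mu(x_i)$ lies between $y_i$ and $z_i$. Then $(1-a_i)y_i+a_iz_i=\mu(x_i)$ for some $a_i\in[0,1]$. The weights have support $[0,1]$, so $v\leadsto0$ for every $v$. This gives \eqref{route} and proves part \textbf{c}.\qed

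\section{Lower bounds}\label{lower}

\begin{theorem}\label{lowerthm}
Consider the standard algorithm.
\begin{enumerate}[label=\bf\alph*]
\item For every integer $N\ge1$ there is a problem satisfying Assumptions \ref{A1}--\ref{A3}, with $d=1$, $\kappa\le4$, $H\le6N$ and $r\le24N$, and an admissible $\mu^{(0)}$, such that for every $R<2^N$, almost surely $\|\mu^{(n)}-\mu\|=1$ for all $n$.
\item Let $R\ge1$, $\rho_0\in(0,1)$ and $q=\rho_0/(1-\rho_0)$. Suppose $Rq>1$ and $\theta_0>\sqrt{R/q}$. There is a tabular problem with $\rho\le\rho_0$, and an admissible $\mu^{(0)}$, such that
\[
\PP\big(\theta^n\|\mu^{(n)}-\mu\|\to0\big)=0\qquad\text{for every }\theta>\max(1,\theta_0).
\]
\end{enumerate}
\end{theorem}

If $R<q$, part \textbf{b} applies with $\theta_0=1$. Combined with Theorem~\ref{mainthm}, this gives the exact threshold: \emph{$R$ replications guarantee exponential convergence for all tabular problems with $\rho\le\rho_0$ and all initial estimates if and only if $R\ge\rho_0/(1-\rho_0)$.} Above the threshold, and when $Rq>1$, part \textbf{b} shows that $\sqrt{R/q}$ is the best rate valid for the whole class.

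In both examples $\beta=1$ and $s(x,y)=\one_{\{y\in K\}}$. The set $A$ is finite and $K$ can be reached from every state. So Assumptions~\ref{A1} and~\ref{A2} hold, $\mu=1$ on $A$, $Q_\mu=P$, and $T$ is the restriction of $P$ to $A$.

\subsection{A trap}

\begin{proof}[Proof of Theorem~\ref{lowerthm}\,\textbf{a}]
Let $A=\{j,j^+,j^-:0\le j<N\}$ and $K=\{-1,N\}$. From $j$ the chain moves to $j^+$ with probability $2/3$ and to $j^-$ with probability $1/3$. From $j^\pm$ it moves to $j\pm1$. The embedded walk has drift $1/3$, so Wald's identity gives $H\le6N$.

Put $\phi(j)=0$, $\phi(j^+)=-1/2$ and $\phi(j^-)=1$. Use the single starting point $0$ and the fit
\[
F(y)=1+\min(2|y-1|,1)\,\phi .
\]
One can take $c_F=2$, so $r\le24N$. Also $\kappa\le4$, since $\varphi(t)\le t^2$ for $t\ge-1/2$.

Let $\nu=\mu^{(0)}=1+\phi$. Then $\Gamma\nu(j)=1$. The factor in \eqref{Ynu} is $2$ for a move $j\to j^+$, $1/2$ for a move $j\to j^-$, and $1$ for the other moves. Hence $Y_\nu=2^{X_\tau}\in\{1/2,2^N\}$. If $R<2^N$, the average of $R$ such values is either $1/2$ or at least $3/2$. In both cases the fit returns $\nu$.
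\end{proof}

\subsection{A nearly uniform chain}

The example for part \textbf{b} jumps almost uniformly among many states, so that $r$ is close to $q$. A lower bound on the mean square error is not enough, because a rare exact cancellation could remove the error for good. Such cancellations are excluded by a congruence.

Fix an odd prime $p>R$. Let $A=\{1,\dots,d\}$, and let $N$ be the least integer with $N\ge(1+pd)/\rho_0$ and $N\equiv1\pmod p$. Put
\[
T=\frac1N\big(I+p\one\one^{\mathsf T}\big),
\]
and send the remaining probability to a single terminal state. Then $\rho=(1+pd)/N\le\rho_0$, and $\rho\to\rho_0$ as $d\to\infty$. Take $f=\mu^{(0)}=1/2$. In this subsection $C$ denotes constants that do not depend on $d$.

A \emph{batch} consists of $R$ independent paths from each state. For a batch drawn from $P$, let $\ell$ be the length of its longest path. Let $(Jv)(x)$ be the average of $\cL v$ over the paths from $x$. Here
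\[
\cL v=\sum_{n=0}^{\tau-1}Tv(X_n)-\sum_{n=1}^{\tau-1}v(X_n),\qquad\text{so}\qquad J=T+M(T-I),
\]
where $M(x,y)$ is the average number of visits to $y$ after time zero on the paths from $x$. The random matrix $J$ has independent rows with mean zero, and $\|J\|\le2\ell$. Define
\[
\Phi(v)=\rho|v|^2-|Tv|^2,\qquad\Psi(v)=\sum_xv(x)^4,\qquad\lambda=\frac{\rho-T^2(1,1)}{R(1-\rho)} .
\]
Then $\rho(1-\rho)|v|^2\le\Phi(v)\le|v|^2$, and $\lambda\to q/R$ as $d\to\infty$.

\begin{lemma}\label{moments}
There is an $\alpha\in(0,1)$ such that for all large $d$ and all $v\in\R^d$,
\begin{gather*}
\E\Phi(Jv)=\lambda\Phi(v),\qquad\Var\Phi(Jv)\le3\,\E\Psi(Jv),\\
\E\Psi(Jv)\le\lambda^2\big[\alpha\Psi(v)+C\Phi(v)^2/d\big].
\end{gather*}
\end{lemma}

\begin{proof}
Let $\zeta=Jv$. The columns of $T$ sum to $\rho$, so \eqref{varL} gives
\[
\E|\zeta|^2=\frac1R\sum_x\sum_{n\ge0}T^n\big[T(v^2)-(Tv)^2\big](x)=\frac{\Phi(v)}{R(1-\rho)} .
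\]
Moreover
\[
\Phi(\zeta)=\big(\rho-T^2(1,1)\big)\sum_x\zeta(x)^2-T^2(1,2)\sum_{x\ne y}\zeta(x)\zeta(y),
\]
with $0\le\rho-T^2(1,1)\le1$ and $0\le T^2(1,2)\le1/d$. The coordinates of $\zeta$ are independent and centered. This gives the first claim, and shows that the two sums are uncorrelated. Their variances are at most $\E\Psi(\zeta)$ and $2(\E|\zeta|^2)^2\le2d\,\E\Psi(\zeta)$, which gives the second claim.

For the third, write $\|v\|_j=(d^{-1}\sum_x|v(x)|^j)^{1/j}$ and $\bar v=d^{-1}\sum_xv(x)$. Choose $x$ uniformly at random, so that $\E\Psi(\zeta)=d\,\E\zeta(x)^4$. Let $y_1,\dots,y_n$ list the visits to $A$ after time zero on the $R$ paths from $x$. Then $\E n\le Rq$, each moment of $n$ is bounded uniformly in $d$, and
\begin{equation}\label{zeta}
R\zeta(x)=(n+R)\frac{pd}N\,\bar v+\frac RN\,v(x)-\Big(1-\frac1N\Big)\sum_{j=1}^nv(y_j).
\end{equation}
Given the path lengths, each of the $n$ transitions within $A$ is a hold with probability $1/(1+pd)$, and otherwise a fresh uniform draw. Whatever the pattern of holds, each $y_j$ is uniform. If there is no hold, the $y_j$ are independent. In that case every term in the expansion of $(\sum_jv(y_j))^4$ whose four indices are not all equal has mean at most $\|v\|_4^3\|v\|_2$. Some hold occurs with probability at most $n/d$. Hence
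\[
\E\Big[\Big(\sum_jv(y_j)\Big)^4\Bigm|n\Big]\le\Big(n+\frac{n^5}d\Big)\|v\|_4^4+n^4\|v\|_4^3\|v\|_2 .
\]
The first two terms in \eqref{zeta} have $L^4$ norm at most $C\|v\|_2+C\|v\|_4/d$. Use Minkowski's inequality, $\|v\|_2\le\|v\|_4$, and then Young's inequality. For any $\epsilon>0$ and large $d$ this gives
\[
R^4\,\E\zeta(x)^4\le(Rq+C/d)\|v\|_4^4+C\|v\|_4^3\|v\|_2\le(Rq+\epsilon)\|v\|_4^4+C_\epsilon\|v\|_2^4 .
\]
Thus $\E\Psi(\zeta)\le(q/R^3+\epsilon)\Psi(v)+C_\epsilon|v|^4/d$. The hypothesis $Rq>1$ says that $q/R^3<(q/R)^2=\lim\lambda^2$. A small $\epsilon$ therefore gives the third claim.
\end{proof}

\begin{lemma}\label{inverse}
The matrix $J$ is always invertible, and $\|J^{-1}\|\le C_d\,\ell^d$ for a constant $C_d$ depending on $d$. For $d\ge2$ and every $v\ne0$,
\[
\E\Big[\Big(\log^+\frac{\Phi(v)}{\Phi(Jv)}\Big)^2\Big]\le C\log^2d .
\]
\end{lemma}

\begin{proof}
One has $T^{-1}=N\big(I-p\one\one^{\mathsf T}/(1+pd)\big)$, so $\|T^{-1}\|\le2N$. With $b=R(1+pd)$,
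\[
U:=bJT^{-1}=bI+RM\big[(1+pd)(1-N)I+Np\one\one^{\mathsf T}\big].
\]
This is an integer matrix congruent to $RI$ modulo $p$. So all its principal minors are nonzero integers. Also $\|U\|\le\Xi:=4bN\ell$.

Fix $v\ne0$, and put $u=Tv$ and $t=\|Jv\|$. If row $x$ of $M$ is zero, then $(Jv)(x)=u(x)$. Order the states by decreasing $|u(x)|$. Let $A'$ consist of the states before the first one whose row in $M$ is zero, with $A'=A$ if there is none. Let $j$ be the size of $A'$. Then $|u(x)|\le t$ outside $A'$.

Suppose $j\ge1$, and let $U'$ and $u'$ be the restrictions of $U$ and $u$ to $A'$. From $Uu=bJv$ it follows that $\|U'u'\|\le bt+\Xi t\le2\Xi t$. Since $|\det U'|\ge1$, Cramer's rule bounds the entries of the inverse of $U'$ by $\Xi^{j-1}$. Therefore
\[
\|u\|=\|u'\|\le2j\,\Xi^jt\le(2\Xi)^jt .
\]
The resulting bound on $\|u\|$ also holds for $j=0$. Consequently
\begin{equation}\label{loss}
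\|v\|\le2N(2\Xi)^j\|Jv\| .
\end{equation}
As $j\le d$, this proves the first assertion.

The rows of $M$ vanish independently, each with probability $(1-\rho)^R\ge(1-\rho_0)^R$. So $\E j^4\le C$. From $\E\ell\le dR/(1-\rho_0)$ one gets $\E\Xi\le Cd^3$, and Markov's inequality then gives $\E\log^4(2\Xi)\le C\log^4d$. Take logarithms in \eqref{loss} and apply the Cauchy--Schwarz inequality. Passing from $\|\cdot\|^2$ to $\Phi$ adds only $O(\log d)$.
\end{proof}

Let $J_1,J_2,\dots$ be independent copies of $J$. For $v\ne0$ put
\[
\Theta_n=\lambda^{-n}\,\frac{\Phi(J_n\cdots J_1v)}{\Phi(v)},\qquad
\sigma=d\wedge\inf\{n\ge1:\Theta_n<\tfrac12\},
\]
and
\[
G=\log\frac{\theta_0^{2\sigma}\,\Phi(J_\sigma\cdots J_1v)}{\Phi(v)} .
\]

\begin{lemma}\label{growth}
For every sufficiently large $d$, $\inf_{v\ne0}\E G\ge1$ and $\sup_{v\ne0}\E G^2<\infty$.
\end{lemma}

\begin{proof}
Normalize $\Phi(v)=1$. By Lemma~\ref{moments}, $\Theta_n$ is a martingale, and the numbers $a_n=\E\Theta_n^2$ and $b_n=\lambda^{-2n}\E\Psi(J_n\cdots J_1v)$ satisfy
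\[
a_{n+1}\le a_n+3b_{n+1},\qquad b_{n+1}\le\alpha b_n+Ca_n/d,\qquad a_0=1,\quad b_0\le C .
\]
So $a_n+3\alpha b_n/(1-\alpha)$ grows by at most a factor $1+C/d$ in each step, and $a_d\le C$. By optional stopping,
\[
1=\E\Theta_\sigma\le\tfrac12+\sqrt{a_d\,\PP(\sigma=d)} .
\]
Hence $\E\sigma\ge d/C$.

Since $\Theta_{\sigma-1}\ge1/2$,
\[
G\ge\sigma\log(\theta_0^2\lambda)-\log(2\lambda)-\max_{1\le n\le d}\log^+\frac{\Phi(J_{n-1}\cdots J_1v)}{\Phi(J_n\cdots J_1v)} .
\]
Bound the maximum by the square root of the sum of squares. By Lemma~\ref{inverse}, its mean is at most $C\sqrt d\log d$. On the other hand $\theta_0^2\lambda\to\theta_0^2q/R>1$, so the first term has mean at least $d/C$ for large $d$. This proves $\E G\ge1$.

For fixed $d$, the second moment bound follows from $\sigma\le d$, the bounds on $\|J\|$ and $\|J^{-1}\|$, and the geometric tail of $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lowerthm}\,\textbf{b}]
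Fix $d$ as in Lemma~\ref{growth}.

First, $v_n\ne0$ for all $n\ge1$. To see this, compute modulo $p$ in the ring of rationals whose denominator is prime to $p$. Suppose $\nu(x)\equiv1/2$ for all $x\in A$, as is true for $\mu^{(0)}$. Since $T\equiv I$, also $\Gamma\nu=\one+T(\nu-\one)\equiv1/2$. On every path, therefore,
\[
Y_\nu=\frac{\prod_{n=0}^{\tau-1}\Gamma\nu(X_n)}{\prod_{n=1}^{\tau-1}\nu(X_n)}\equiv\frac12 .
\]
Averaging $R$ values and truncating at $1/2$ both preserve this congruence. By induction $y_i^{(n)}\equiv1/2\not\equiv1$ for all $i$ and $n\ge1$.

Next, given the past, couple the batch that produces $v_n$ maximally with a batch drawn from $P$. Let $J_n$ and $\ell_n$ belong to the latter batch. These pairs are identically distributed, and each is independent of the past. By Lemma~\ref{expansion}, the conditional probability that the two batches differ is $O(\|\mu^{(n-1)}-\mu\|)$.

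Divide time into blocks, starting with $t_0=1$. Given $t_j$, let $\sigma_j$ and $G_j$ be the variables of Lemma~\ref{growth} for the vector $v_{t_j}$ and the matrices $J_{t_j+1},J_{t_j+2},\dots$, and put $t_{j+1}=t_j+\sigma_j$. By that lemma and the strong law for martingale differences bounded in $L^2$,
\begin{equation}\label{slln}
\liminf_{n\to\infty}\frac1n\sum_{j<n}G_j\ge1\quad\text{a.s.}
\end{equation}

Let $\theta>\max(1,\theta_0)$ and consider the event on which $\theta^n\|\mu^{(n)}-\mu\|\to0$. Almost surely on this event, three things hold for all large $n$. The truncation is inactive, so $\mu^{(n)}-\mu=v_n$. The coupled batches agree, by the conditional Borel--Cantelli lemma. And $\ell_n\le n$, by the ordinary Borel--Cantelli lemma. Then \eqref{pathwise} gives
\[
v_n=(J_n+D_n)v_{n-1}\qquad\text{for matrices with }\|D_n\|=O(n^2\theta^{-n}).
\]
A block has at most $d$ steps, and $\|J_n\|$ and $\|J_n^{-1}\|$ grow at most polynomially in $n$. So the relative effect of the $D_n$ over one block tends to zero:
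\[
\log\big[\theta_0^{2t_{j+1}}\Phi(v_{t_{j+1}})\big]-\log\big[\theta_0^{2t_j}\Phi(v_{t_j})\big]=G_j+o(1).
\]
By \eqref{slln}, $\theta_0^{t_j}|v_{t_j}|\to\infty$. This contradicts $\theta^n|v_n|\to0$, so the event has probability zero.
\end{proof}

\section{Local and global obstacles to convergence}\label{discussion}

Desai and Glynn~\cite{DG} asked how far general Markov chain theory can account for the convergence of these algorithms, and Meester~\cite[\S7]{Meester} suggested that uniform integrability is needed in addition to weak continuity. Theorem~\ref{MC} shows that reachability of the zero-variance point can take its place. The replications thus serve two separate purposes. Locally they must outweigh the variance, for which $R>r$ is enough. Globally they must fill the gaps in the support of the estimator. In the tabular case and for the relaxed algorithm this imposes no condition on $R$, while for a general fit it can require exponentially many replications.

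The results have three limitations. Like the theorems they sharpen, they are asymptotic: they do not bound the time before the exponential phase begins, which may be long. The lower bounds concern the worst case in a class, so a particular problem may need fewer replications, and optimality of the rate is proved only when $R\rho_0/(1-\rho_0)>1$. Finally, Lemma~\ref{reachtab} uses that the truncation level is a subsolution. Truncation at an arbitrary constant in $(0,\min\mu)$ is covered by parts \textbf{a} and \textbf{c} of Theorem~\ref{mainthm}, but whether part \textbf{b} extends to it is left open.

\end{document}
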